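# Approximating Undirected Planar Network Inhibition in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In network inhibition, an attacker spends a fixed budget on the edges of a network in order to minimize its maximum flow. Phillips (1993) gave a fully polynomial-time approximation scheme (FPTAS) for undirected planar networks, with cubic worst-case running time. We give a deterministic FPTAS that runs in time $\tilde O(n^{3/2}/\epsilon^2)$ and never exceeds the budget. If the budget is polynomially bounded, the time falls to $\tilde O(n^{\mu/2}/\epsilon^2)$, where $\mu>2$ is any exponent for min-plus matrix multiplication. The recent algorithm of Alman and Vassilevska Williams then gives $\tilde O(n^{1.49975}/\epsilon^2)$.

We also prove a converse. Any approximation ratio below $18/17$ in time $O(n^\alpha)$, with $\alpha>1$, solves the negative triangle problem on $N$ nodes in time $O(N^{2\alpha})$. So, for polynomially bounded data, no scheme can have exponent below $3/2$ without yielding a truly subcubic min-plus product. Our upper bound extends to undirected networks on a fixed orientable surface with a fixed number of sources and sinks. It also extends, with an extra term, to directed planar networks.

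## 1 INTRODUCTION

A customs service has a map of the roads that carry contraband from a port to a city. It knows how much traffic each road can bear and what it would cost to close that road. Its budget is fixed by law. How quickly can it find a nearly optimal set of closures?

Phillips [18] showed that this problem is NP-hard even on planar networks, and that on such networks it has an FPTAS. In this paper we cut the exponent of her scheme by more than half, and we tie the remaining exponent to that of min-plus matrix multiplication.

**Problem Statement:** We are given a connected network $G$ with $n$ edges, a source $s$, a sink $t$, and an integer budget $B$. The network is undirected unless we say otherwise. Parallel edges are allowed; for a simple planar network, $n$ is linear in the number of nodes. Edge $e$ has an integer capacity $c_e\ge 0$ and a destruction cost $d_e$, which is a positive integer or $\infty$.

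In the *linear* model, spending $x\in[0,d_e]$ on $e$ leaves capacity $c_e(1-x/d_e)$. In the *all/none* model, $x$ must be $0$ or $d_e$. An edge with $d_e=\infty$ cannot be damaged. An *attack* spends at most $B$ in total. Its *value* is the maximum flow that remains, and OPT is the least value of any attack. All our results hold in both models.

Let $W$ bound the finite input numbers, and let $0<\epsilon\le1$. We charge unit time for arithmetic on $O(\lg(nW/\epsilon))$ bits. The notation $\tilde O$ hides powers of $\lg(nW/\epsilon)$.

The *min-plus product* of two matrices has entries $\min_j(A[i,j]+A'[j,i'])$. Call $\mu\in(2,3]$ *attainable* if this product can be computed in time $O(N^\mu)$ for $N\times N$ matrices whose finite entries are integers of size $N^{O(1)}$. Alman and Vassilevska Williams [3] solve all-pairs shortest paths with polynomially bounded integer weights deterministically in time $O(N^{2.9995})$. Hence $2.9995$ is attainable; see [20] for a further improvement. **Throughout, our upper bounds hold with $\mu=3$ for all inputs, and with any attainable $\mu$ when $B\le n^{O(1)}$.**

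Phillips's faster scheme takes time $\tilde O(n^2k/\epsilon)$. Here $k$ is the least number of faces on a dual path from a face at $s$ to a face at $t$, and it can be $\Theta(n)$. Our main result, theorem 3, is a scheme with running time $\tilde O(n^{\mu/2}/\epsilon^2)$. Even with $\mu=3$ this is better, up to logarithmic factors, whenever $1/\epsilon<k\sqrt n$. The table summarizes our upper bounds. In it, $l$ is the number of edges on a shortest $s$-$t$ path, ignoring directions.

| Networks | Earlier | This paper |
|---|---|---|
| Undirected planar | $\tilde O(n^2k/\epsilon)$ [18] | $\tilde O(n^{\mu/2}/\epsilon^2)$ |
| Undirected, fixed orientable surface, fixed number of terminals | no FPTAS known to us | $\tilde O(n^{\mu/2}/\epsilon^2)$ |
| Directed planar | $\tilde O(n^2l/\epsilon)$, by scaling a bound stated in [18] | $\tilde O((n^{\mu/2}+l^\mu)/\epsilon^2)$ |

Theorem 1 shows that matrix products are not an artifact of our method: a planar network of size $O(N^2)$ can encode a negative triangle instance of size $N$. For one variant of the problem the correspondence is exact. Suppose the data are polynomially bounded, $\epsilon<1/17$ is fixed, and we want to estimate the optimum after each possible single-edge failure. Then the best exponent is precisely half the best min-plus exponent (theorem 6).

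On general graphs, inhibition is strongly NP-hard [18, 22]. Burch et al. [8] give a pseudoapproximation that may overspend. Chestnut and Zenklusen [9] give a ratio linear in the number of nodes and prove hardness from densest $k$-subgraph. Zenklusen [23] extends the planar pseudopolynomial algorithms to node removal, and shows that allowing arbitrarily many terminals captures planar densest $k$-subgraph. We know of no planar scheme in the literature faster than that of [18].

The related restricted shortest path problem has seen more progress. Holzmüller [14] solves its planar case within $1+\epsilon$ in time $O(n^2/\epsilon)$. Bernstein [7] and Ashvinkumar, Bernstein and Karczmarz [6] obtain faster algorithms by relaxing both criteria. Ashvinkumar [5] has recently given a near-linear-time approximation algorithm for directed graphs.

We use none of these, because a cut is a dual *cycle* whose starting point is unknown. Suppose one had a linear-time path routine that kept the budget exactly. Running it from $k$ faces would take time $nk$, which beats our bound only when $k$ is below about $\sqrt n$. Running it from every node of a recursive separator decomposition would take time $n^{3/2}$. For polynomially bounded budgets, our worst-case exponent is smaller than both.

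Several ingredients are borrowed:

- The reduction to odd dual cycles is from Phillips [18], and its extension to surfaces uses the homology covers of Erickson and Nayyeri [12].
- Matrix computation along separators is nested dissection [15]. It was applied to shortest paths by Cohen [10] and combined with fast multiplication by Alon and Yuster [4].
- Rounding during repeated squaring is familiar from Zwick [24], and geometric rounding of one criterion is standard for restricted paths (see [6]).
- Our reduction starts from the grids with shortcuts of Abboud and Dahlgaard [2], who used them against dynamic algorithms. See [1] for static planar lower bounds of another kind. Distances in those grids contain a term in the product of the two indices, which a second grid must cancel. The new point here is that a bound on capacity can force exactly one shortcut per grid, and then no such term is needed.

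Section 2 translates attacks into dual walks. Section 3 gives the reduction from negative triangles. Section 4 computes approximate cost-length tables on a separator hierarchy, and section 5 derives the planar FPTAS. Section 6 treats surfaces, directed networks and edge failures. Section 7 lists open problems.

## 2 STRUCTURE OF AN OPTIMAL ATTACK

In this section we recall the dual view of [18] in the form we need.

Let $D$ be the planar dual of $G$, and identify each edge with its dual edge. Fix an $s$-$t$ path $\Gamma$ in $G$. The *parity* of a walk in $D$ is the number of its steps on edges of $\Gamma$, modulo 2. We attach to every step of a walk an integer amount spent on that edge, as permitted by the model. The *cost* of the walk is the sum of these amounts. Its *residue* is the sum of the capacities they leave.

**Lemma 1** *Some odd simple cycle of $D$ has cost at most $B$ and residue OPT. Conversely, take an odd closed walk of cost at most $B$, and spend on each of its edges the amount attached to any one traversal of that edge. The result is an attack whose value is at most the residue of the walk.*

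*Proof.* After an optimal attack, some inclusion-minimal $s$-$t$ cut has remaining capacity OPT. Its edges form an odd simple cycle of $D$. In the all/none model the amounts spent are already integers. In the linear model, a best attack on a fixed cut destroys edges in decreasing order of $c_e/d_e$. At most one edge is damaged partially, and it receives the integer remainder of the budget.

For the converse, the edges traversed an odd number of times have even degree at each node of $D$, so they form a cut of $G$. This cut meets $\Gamma$ an odd number of times, so it separates $s$ from $t$. Its remaining capacity is at most the residue. ∎

With integer amounts, every positive remaining capacity is at least $1/W$. Hence OPT is either $0$ or in $[1/W,\,nW]$.

## 3 A REDUCTION FROM NEGATIVE TRIANGLES

In this section we encode three arbitrary matrices in one planar network.

An instance of the *triangle problem* consists of $N\times N$ matrices $A_1,A_2,A_3$ and a threshold $\tau$, with all numbers in $\{0,\dots,M-1\}$. It asks whether some indices satisfy
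$$A_1[i_1,i_2]+A_2[i_2,i_3]+A_3[i_3,i_1]\le\tau .$$
After a shift of the weights, this is the negative triangle problem.

**Theorem 1** *From an instance of the triangle problem one can build, in time $O(N^2)$, an undirected planar network with $O(N^2)$ edges and finite numbers of size $O(MN^2)$. It has $\mathrm{OPT}\le17$ if the answer is yes, and $\mathrm{OPT}\ge18$ otherwise.*

*Proof.* We describe the dual $D$. Subscripts $a\in\{1,2,3\}$ are taken cyclically. Put
$$R=9MN,\quad L=4R,\quad J=8LN,\quad B=3J-17R+\tau,\quad (w_1,w_2,w_3)=(4,6,7).$$
A *toll edge of price $d$* has destruction cost $d$ and capacity $18d$. The graph $D$ has three kinds of parts.

- **Grids.** Grid $a$ has nodes $(x,y)$ for $0\le x,y\le N$. Its horizontal and vertical unit edges are toll edges of price $L$.
- **Shortcuts.** For $1\le x,y\le N$, shortcut $(x,y)$ of grid $a$ is a two-edge path from $(x-1,y)$ to $(x,y-1)$, drawn inside its cell. One edge is indestructible and has capacity $w_a$. The other is a toll edge of price $2L-\beta_a(x,y)$, where
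$$\beta_a(x,y)=Rw_a+M(x+y)-A_a[y,x]<8R=2L .$$
- **Connectors.** For $1\le j\le N$, a toll edge of price $J-2(L-M)j$ joins $(j,0)$ in grid $a$ to $(0,j)$ in grid $a+1$. These $N$ edges form group $a$.

Draw the grids as three sectors around a center. Their corners $(0,0)$ point inward, and the side $y=0$ of each grid faces the side $x=0$ of the next. The connectors then do not cross. Let $G$ be the dual of this plane graph, with $s$ the central face and $t$ the outer face. Each group of connectors is an $s$-$t$ path in $G$.

Consider a simple cycle of $D$ with exactly one connector from each group. In grid $a$ it follows a path from some $(0,i_a)$ to $(i_{a+1},0)$. Along this path $x-y$ increases by $i_a+i_{a+1}$ in total. A grid edge changes $x-y$ by $\pm1$, and a shortcut changes it by $\pm2$. Before subtracting $\beta_a$, each has price $L$ per unit of change. Adding the connectors, the total price of the cycle is
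$$3J+\sum_a M(i_a+i_{a+1})-\sum_{\text{shortcuts used}}\beta+\xi. \tag{1}$$
Here $\xi=0$ if $x-y$ increases at every grid edge and shortcut of the three paths, and $\xi\ge2L$ otherwise.

Suppose $(i_1,i_2,i_3)$ is a solution. In grid $a$, go right from $(0,i_a)$, take shortcut $(i_{a+1},i_a)$, and go down. By (1) the cycle has price $3J-17R+\sum_aA_a[i_a,i_{a+1}]\le B$. It is odd, and destroying its toll edges leaves capacity $4+6+7=17$.

Conversely, suppose $\mathrm{OPT}<18$, and take the cycle of lemma 1. A toll edge that is underpaid by at least one unit retains capacity at least 18. So all toll edges of the cycle are fully paid, and its price is at most $B$.

The cycle contains a connector from every group. Each connector costs more than $3J/4$ and $B<3J$, so it contains exactly three, and (1) applies.

Let $w\le17$ be the total indestructible capacity of its shortcuts. There are at most four shortcuts, so their $\beta$-values sum to at most $Rw+8MN$. By (1), the price exceeds $B$ by at least
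$$R(17-w)+\xi-(8MN+\tau).$$
Since $8MN+\tau<R$, we must have $w=17$ and $\xi=0$. The only way to write 17 as a sum of 4s, 6s and 7s is $4+6+7$. Thus the cycle takes exactly one shortcut $(x_a,y_a)$ in each grid.

As $\xi=0$, each path moves only right and down, so $x_a\le i_{a+1}$ and $y_a\le i_a$. Comparing (1) with $B$ now gives
$$\sum_a\Big(M(i_a-y_a)+M(i_{a+1}-x_a)+A_a[y_a,x_a]\Big)\le\tau<M .$$
All six differences therefore vanish, and $(i_1,i_2,i_3)$ is a solution. ∎

We can make $G$ simple by subdividing its edges and giving both halves the original data. This does not change OPT.

**Corollary 2** *Let $\alpha>1$. Suppose undirected planar inhibition with polynomially bounded data can be approximated within a factor less than $18/17$ in time $O(n^\alpha)$. Then, for polynomially bounded entries, the triangle problem can be solved in time $O(N^{2\alpha})$, and the min-plus product can be computed in time $O(N^{2+2\alpha/3}\lg N)$.*

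*Proof.* Apply the algorithm to the network of theorem 1, and evaluate its attack with a near-linear planar minimum cut algorithm [19]. The second claim follows from a theorem of Vassilevska Williams and Williams [21]. It converts a negative triangle algorithm with running time $f(N)$, where $f(N)/N$ is nondecreasing, into a min-plus product algorithm with running time $O(N^2f(N^{1/3})\lg M)$. ∎

Ordinary triangle detection is a special case of the triangle problem. So a near-linear FPTAS would also detect triangles in dense graphs in near-quadratic time.

## 4 TABLES OF WALKS ON A SEPARATOR HIERARCHY

In this section we compute approximate trade-offs between the cost and the length of walks. Lengths are rounded and costs never are. Rounding errors stay small because each recorded walk is assembled in only $O(\lg^2n)$ nested steps.

Let $D$ be a planar graph of size $O(n)$, and let $H$ be a digraph *over* $D$. This means that each node of $D$ has $O(1)$ copies in $H$, and each edge or loop of $D$ gives $O(1)$ arcs between copies of its ends. Every arc offers a set of pairs (cost, length) of nonnegative integers. We assume that the cheapest pair of at most a given length can be found in constant time.

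A walk chooses one pair at each step. It is *admissible* if its cost is at most $B$ and its length is at most $3n/\epsilon$. We write $\ell(P)$ for the length of $P$.

Let $\Delta=\Theta(\lg^2n)$ exceed all the depths that occur below, and put $\eta=\epsilon/(6\Delta)$. Then $(1+\eta)^\Delta\le1+\epsilon/3$. Define *levels*
$$\gamma_0=0,\qquad \gamma_{i+1}=\lfloor(1+\eta)\gamma_i\rfloor+1,$$
stopping at the first level that is at least $4n/\epsilon$. There are $Q=O(\epsilon^{-1}\lg^3(n/\epsilon))$ levels. For an integer $y\in[0,4n/\epsilon]$, let $\langle y\rangle$ be the least level that is at least $y$. If $\gamma_i<y\le\gamma_{i+1}$, then $y\ge\gamma_i+1$. Hence $\langle y\rangle\le(1+\eta)y$.

A *table matrix* $\mathbf T$ has an entry $\mathbf T[u,v](\gamma)\in\{0,\dots,B,\infty\}$ for each pair $u,v$ in some set of nodes and each level $\gamma$. It is *sound* if each finite entry is the cost of a $u$-$v$ walk of length at most $\gamma$. It *covers* a $u$-$v$ walk $P$ *at depth $r$* if
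$$\mathbf T[u,v](\gamma)\le\mathrm{cost}(P)\quad\text{for some level }\gamma\le(1+\eta)^r\ell(P).$$
Recording the cheapest single arc for each $u$, $v$ and $\gamma$ gives a sound matrix that covers all admissible one-arc walks at depth 1.

Define a product by
$$(\mathbf T\otimes\mathbf T')[u,v](\gamma)=\min\big\{\mathbf T[u,z](\gamma')+\mathbf T'[z,v](\gamma'')\;:\;\langle\gamma'+\gamma''\rangle=\gamma\big\},$$
where the minimum ranges over $z,\gamma',\gamma''$, and values above $B$ are replaced by $\infty$. It can be computed with $Q^2$ ordinary min-plus products. To *close* a matrix *for $q$ pieces*, set $\mathbf T[u,u](0)=0$ for every $u$ and square $\lceil\lg q\rceil$ times.

**Lemma 2** *Products and entrywise minima of sound matrices are sound. Let $r+\lceil\lg q\rceil\le\Delta$. Closing $\mathbf T$ for $q$ pieces gives a matrix that covers, at depth $r+\lceil\lg q\rceil$, every admissible concatenation of at most $q$ walks that $\mathbf T$ covers at depth $r$.*

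*Proof.* Soundness follows by concatenating walks. Suppose $PP'$ is admissible, and $P$ and $P'$ are covered at depth $r<\Delta$ using levels $\gamma'$ and $\gamma''$. Then
$$\gamma'+\gamma''\le(1+\eta)^r\ell(PP')\le4n/\epsilon .$$
So $\langle\gamma'+\gamma''\rangle$ exists and is at most $(1+\eta)^{r+1}\ell(PP')$. The product therefore covers $PP'$ at depth $r+1$. Pad with empty walks and repeat. ∎

We use the separator theorem of Lipton and Tarjan [16]. Given nonnegative weights on the node set $U$ of a simple planar graph, one can partition $U$ in linear time into $X_1,X_2,C$ with the following properties. No edge joins $X_1$ to $X_2$, each $X_i$ has at most $2/3$ of the weight, and $|C|\le\kappa\sqrt{|U|}$ for a constant $\kappa$. We ignore loops and parallel edges when applying it.

A *piece* is a pair $(U,Z)$, where $U$ is a set of nodes of $D$ and $Z\subseteq U$ is a set of *marked* nodes. The root piece consists of all of $D$ with a given marked set $Z_0$. Fix a large constant $K$.

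- If $|U|<K$, the piece is a leaf, and we put $C=U$.
- Otherwise we separate the subgraph induced by $U$. We give weight 1 to the marked nodes alone if $|Z|^2\ge K|U|$, and to all nodes if not. The children are $(X_i\cup C,\ (Z\cap X_i)\cup C)$ for $i=1,2$. Empty children are dropped.

In either case the *interface* of the piece is $Y=Z\cup C$.

**Lemma 3** *Fix $\nu>2$, and let $K$ be large enough in terms of $\nu$ and $\kappa$. Then the hierarchy has height $O(\lg n)$. Both $\sum|Y|^\nu$, taken over all pieces, and the construction time are $O((n+|Z_0|^2)^{\nu/2})$.*

*Proof.* Give each piece the potential $\phi=|Z|^2+K|U|$. Then $|Y|=O(\sqrt\phi)$. The potential of child $i$ satisfies
$$\phi_i\le\big(|Z\cap X_i|^2+K|X_i|\big)+\big(2|Z||C|+|C|^2+K|C|\big).$$
We have $|Z|\le\sqrt\phi$, $|C|\le\kappa\sqrt{|U|}$ and $K\le|U|\le\phi/K$. So the second bracket is at most $\theta\phi$, where $\theta=(3\kappa+\kappa^2)/\sqrt K$.

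The first brackets of the two children sum to at most $\phi$. Each is at most $5\phi/6$, because the separator reduces the larger of the two terms of $\phi$ by at least a third. Therefore $\phi_i\le(5/6+\theta)\phi$, and
$$\phi_1^{\nu/2}+\phi_2^{\nu/2}\le(5/6+\theta)^{\nu/2-1}(1+2\theta)\,\phi^{\nu/2}.$$
For large $K$, both $5/6+\theta$ and this last coefficient are less than 1. So the height is logarithmic, and the sum of $\phi^{\nu/2}$ over a generation decreases geometrically. Each separator takes time $O(\phi)$. ∎

**Lemma 4** *In time $O((n+|Z_0|^2)^{\mu/2}Q^2\lg n)$ we can compute, for every piece, a sound table matrix on the copies of $Y$. It covers, at depth $O(\lg^2n)$, every admissible simple path of $H$ that stays over $U$ and has both ends over $Y$. For any finite entry, the arcs and pairs used by its walk can be listed within the same time bound.*

*Proof.* First merge parallel arcs into one table for each ordered pair of nodes, in time $O(nQ)$. Then work upward. At a leaf, start from the one-arc matrix. At any other piece, restrict each child's matrix to the copies of that child's marked nodes, and take the entrywise minimum of the two, with missing entries equal to $\infty$. In both cases, close the result for $q$ pieces, where $q=O(|Y|)$ is the number of copies of $Y$.

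Cut a simple path at each visit to a copy of $Y$. This gives at most $q$ subpaths. At a leaf they are single arcs. At any other piece, the interior of a subpath avoids $C$, and no edge joins $X_1$ to $X_2$. So the subpath stays over one child and has both ends marked in that child. Induction and lemma 2 show that the path is covered. Each generation adds $O(\lg n)$ to the depth.

Each piece performs $O(Q^2\lg n)$ min-plus products of dimension $O(|Y|)$. For $\mu=3$, the time bound follows from lemma 3 with $\nu=3$.

For $\mu<3$ we have $B\le n^{O(1)}$. Put $\nu=1+\mu/2$, $\delta=(\mu-2)/4$ and $\phi_0=n+|Z_0|^2$. If $|Y|\ge n^\delta$, the entries are polynomial in the dimension, so we may use the fast product. For these pieces,
$$\sum|Y|^\mu\le\Big(\sum|Y|^\nu\Big)^{\mu/\nu}=O(\phi_0^{\mu/2}).$$
The remaining pieces use the cubic product, and for them
$$\sum|Y|^3\le n^\delta\sum|Y|^\nu=O(\phi_0^{\delta+\nu/2})=O(\phi_0^{\mu/2}).$$

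Finally, let each entry point to the one or two entries that produced it. A fast product reveals the minimizing inner index if we append that index to the entries of its first factor as low-order digits. A search along these pointers, visiting each entry at most once, lists the arcs and pairs. ∎

## 5 THE PLANAR APPROXIMATION SCHEME

In this section we combine lemmas 1 and 4.

**Theorem 3** *Given an undirected planar network, one can deterministically compute an attack of cost at most $B$ and value at most $(1+\epsilon)\mathrm{OPT}$ in time*
$$O\Big(n^{\mu/2}\,\big(\epsilon^{-2}+\lg\lg(nW)\big)\,\lg^7(n/\epsilon)\Big).$$
*Here $\mu=3$ in general. If $B\le n^{O(1)}$, then $\mu$ may be any attainable exponent, for instance $2.9995$.*

*Proof.* We first describe a *trial* with a guess $h>0$ and an error $\epsilon$. Put $u=\epsilon h/(2n)$. Let $H$ have nodes $(f,p)$, where $f$ is a node of the dual $D$ and $p\in\{0,1\}$. Each dual edge $e$ gives arcs in both directions between the copies of its ends. These arcs change $p$ exactly when $e\in\Gamma$.

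For each permitted integer amount $x$, the arcs of $e$ offer cost $x$ and length $\lceil\rho/u\rceil$, where $\rho$ is the capacity left by spending $x$. The cheapest option of at most a given length is found by one division. A walk of length at most $\gamma$ has residue at most $u\gamma$.

Apply lemma 4 with $Z_0=\emptyset$. Among all pieces and all $f\in Y$, find a finite entry from $(f,0)$ to $(f,1)$ whose level $\gamma$ is least. Such an entry describes an odd closed walk of cost at most $B$. By lemma 1, its list of arcs and pairs gives an attack of value at most $u\gamma$. The trial returns this attack and the bound $u\gamma$. If there is no such entry, it returns nothing.

We claim that if $\mathrm{OPT}\le h$, then the trial returns a bound of at most $\mathrm{OPT}+\epsilon h$. The optimal cycle of lemma 1 has at most $n$ edges, so its length is at most $\mathrm{OPT}/u+n\le3n/\epsilon$.

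Descend from the root for as long as the cycle avoids the current set $C$. At each such step the cycle lies in one child. Since $C=U$ at a leaf, we reach a piece that contains the cycle and has one of its nodes $f$ in $C$. The cycle lifts to an admissible simple path from $(f,0)$ to $(f,1)$ over that piece. By lemma 4,
$$u\gamma\le(1+\epsilon/3)(\mathrm{OPT}+\epsilon h/2)\le\mathrm{OPT}+\epsilon h .$$
This proves the claim.

Call $h$ *good* if the trial with guess $h$ and error 1 returns a bound of at most $2h$. Every $h\ge\mathrm{OPT}$ is good, and no $h<\mathrm{OPT}/2$ is good. Consider the powers of two from just below $1/(2W)$ to just above $nW$.

If the smallest is good, its attack has value below $1/W$, hence value zero, and we are done. Otherwise, binary search uses $O(\lg\lg(nW))$ trials to find a good $h$ such that $h/2$ is not good. Then $h/2<\mathrm{OPT}\le2h$. A last trial, with guess $2h$ and error $\epsilon/4$, returns an attack of value at most $\mathrm{OPT}+\epsilon h/2\le(1+\epsilon)\mathrm{OPT}$.

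The running time follows from lemma 4, since $Q^2\lg n=O(\epsilon^{-2}\lg^7(n/\epsilon))$. ∎

## 6 EXTENSIONS

In this section we adapt the trial to three other settings. The rounding of capacities is unchanged, as is the search for $h$ in the first two settings.

We begin with surfaces and several terminals. The value of an attack is now the maximum total flow from all sources to all sinks.

**Theorem 4** *Fix $g$ and $p$. The guarantee and running time of theorem 3 hold for undirected networks given with a cellular embedding in an orientable surface of genus $g$ and having $p$ terminals, each a source or a sink. The hidden constant depends on $g$ and $p$.*

*Proof.* Lemmas 3 and 4 use planarity only through the separator theorem. On a fixed orientable surface, that theorem holds with a larger $\kappa$ [13].

A tree-cotree decomposition [11] gives, in linear time, $2g$ cycles that together with the face boundaries span the cycle space of $G$ modulo 2. Choose also a path from one fixed source to each other terminal. Let $r=2g+p-1$. The *signature* $\sigma(e)\in\mathbb Z_2^r$ records which of these cycles and paths contain $e$. Let $\sigma^*$ have ones exactly at the paths that end in sinks.

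An edge set is a cut if and only if it meets every member of the cycle space evenly. So it is a cut with all sources on one side and all sinks on the other if and only if it has even degrees in $D$ and its signatures sum to $\sigma^*$. As in lemma 1, any family of closed dual walks with total signature $\sigma^*$ and cost at most $B$ yields an attack of value at most its residue.

Conversely, the cut of an optimal attack is an edge-disjoint union of simple dual cycles. Some subfamily with linearly independent signatures has total signature $\sigma^*$. This subfamily is again a separating cut, and it has at most $r$ cycles. As before, it can be attacked optimally with integer amounts.

Let $H$ have nodes $(f,\sigma)$, with the arcs of $e$ adding $\sigma(e)$ to the second coordinate. Apply lemma 4. For each $\sigma$, take the entrywise minimum, over all pieces and all $f\in Y$, of the tables from $(f,0)$ to $(f,\sigma)$. By the descent argument of theorem 3, this table covers each cycle of the subfamily that has signature $\sigma$.

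Form a table matrix on $\mathbb Z_2^r$ that holds this table in every position $[\sigma',\sigma'+\sigma]$, and close it for $r$ pieces. Position $[0,\sigma^*]$ then covers the whole subfamily. Each of its finite entries describes a family of closed walks with total signature $\sigma^*$. The trial returns the one of least level. ∎

In a directed network parity is not enough, and we need the signed number of crossings with $\Gamma$ [23]. Partial sums of this number can be as large as $l$. We avoid storing every possible value by repeatedly halving the counter. A similar device is used for one-counter reachability in [17].

**Theorem 5** *Consider a directed planar network in which $s$ and $t$ are joined by a path of $l$ edges, ignoring directions. Theorem 3 holds for it with $n^{\mu/2}$ replaced by $n^{\mu/2}+l^\mu$.*

*Proof.* Let $\Gamma$ be that path, oriented from $s$ to $t$. Each network arc $e$ gives two dual arcs. The one that crosses $e$ from right to left has the usual options. The other has cost and length zero. The *winding* of a dual walk is the number of its right-to-left crossings of $\Gamma$ minus the number of its left-to-right crossings.

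A closed dual walk has the same signed crossing number with every $s$-$t$ path. If its winding is 1, it therefore crosses some arc of every directed $s$-$t$ path from right to left. So it yields an attack as in lemma 1.

Conversely, an optimal attack may be taken to lie on the arcs leaving a set $S\ni s$, with $t\notin S$, such that $S$ and its complement are weakly connected. The boundary of $S$, suitably oriented, is a simple dual cycle of winding 1 and residue OPT. Remove from it one arc of winding $+1$, leaving a path $P$ of winding 0.

Mark the at most $2l$ dual endpoints of edges of $\Gamma$. Delete those edges, and apply lemma 4 with this marked set $Z_0$ and one copy of each node.

For $b\in\{-1,0,1\}$, a *$(j,b)$-move* is a subpath of $P$ with marked ends and winding $b2^j$, all of whose proper prefixes have winding less than $2^j$ in absolute value. We construct matrices $\mathbf T_{j,b}$ on $Z_0$ that cover all $(j,b)$-moves and record only walks of winding $b2^j$.

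The matrix $\mathbf T_{0,0}$ is the root matrix restricted to $Z_0$. The matrix $\mathbf T_{0,\pm1}$ is its product with the matrix of single arcs of winding $\pm1$.

For the inductive step, form a matrix on $Z_0\times\{-2,\dots,2\}$ whose block $(i,i+b)$ is $\mathbf T_{j,b}$. Close it for $l$ pieces, and let $\mathbf T_{j+1,b}$ be its block $(0,2b)$. To see that this works, cut a $(j+1,b)$-move each time the winding since the previous cut reaches $\pm2^j$. Every cut is at a marked node, and there are fewer than $l$ cuts. The winding at a cut is $i2^j$ with $|i|\le2$. Any final remainder has winding divisible by $2^j$ and smaller than $2^j$ in absolute value, so its winding is zero. Thus all the parts are $(j,\cdot)$-moves, and lemma 2 applies.

For $j=\lceil\lg l\rceil$, the path $P$ itself is a $(j,0)$-move. Multiply $\mathbf T_{j,0}$ by the matrix of arcs of winding $+1$, and return the finite diagonal entry of least level.

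These steps use $O(\lg^2n)$ table products of dimension $O(l)$ and add $O(\lg^2n)$ to the depth. If $l<n^\delta$, with $\delta$ as in lemma 4, we use cubic products. ∎

Last, suppose the attacker wants to know what would become possible if any one edge failed of its own accord. For this question the two exponents match.

**Theorem 6** *For an undirected planar network, the numbers $\mathrm{OPT}(G-e)$ for all edges $e$ can be estimated within a factor $1+\epsilon$ in total time $\tilde O(n^{\mu/2}/\epsilon^2)$. Conversely, suppose they can be estimated within a factor less than $18/17$ in time $O(n^\alpha)$, where $\alpha\ge1$, for polynomially bounded data. Then min-plus products with polynomially bounded entries can be computed in time $O(N^{2\alpha}\lg N)$.*

*Proof.* Add a downward pass to the trial of theorem 3. The root keeps its matrix. Every other piece takes the entrywise minimum of its own matrix and its parent's new matrix, restricted to the copies of $Z$. It then closes the result as before.

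By induction, an edge of $D$ can leave $U$ only at a node of $Z$. Take any admissible simple path of $H$ with both ends over $Y$, and cut it at its visits to copies of $Y$. Each part either stays over $U$ or has both ends over $Z$. So, by induction from the root, the new matrix covers the path at depth $O(\lg^2n)$.

Deleting $e$ is equivalent to setting $c_e=0$. If an optimal cycle for this instance avoids $e$, then $\mathrm{OPT}(G-e)=\mathrm{OPT}(G)$. Otherwise the cycle consists of $e$ and a simple dual path of the opposite parity between the ends of $e$. Both ends lie in a common leaf, whose new matrix covers that path.

Run trials with error $\epsilon/2$ for all $O(\lg(nW))$ guesses. For each $e$, report the least bound obtained either from its leaf or for $G$ itself. By lemma 1 every such bound is at least $\mathrm{OPT}(G-e)$. The least is at most $(1+\epsilon)\mathrm{OPT}(G-e)$, by the claim in the proof of theorem 3. When the optimum is zero, the covered path has length zero and the bound is exact.

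For the converse, modify the network of theorem 1. Give each shortcut $(x,y)$ of grid 3 a third edge $e_{xy}$, in series with the other two, that is indestructible and has capacity 18. In $G-e_{xy}$, a cycle of residue below 18 can use no other shortcut of that grid. The proof of theorem 1 then shows that $\mathrm{OPT}(G-e_{xy})\le17$ if
$$\min_j\big(A_1[x,j]+A_2[j,y]\big)\le\tau-A_3[y,x],$$
and that $\mathrm{OPT}(G-e_{xy})\ge18$ otherwise.

One call therefore compares every entry of the product of $A_1$ and $A_2$ with its own threshold, which we set through $A_3$. Simultaneous binary search finds all the entries in $O(\lg N)$ calls. ∎

## 7 CONCLUSIONS

For polynomially bounded data and fixed $\epsilon<1/17$, the exponent of undirected planar inhibition lies between half the exponent of negative triangle and half the exponent of the min-plus product. We do not know whether these two exponents are equal. We have matched the bounds only for the edge-failure variant.

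Three further questions remain. First, our reduction says nothing about ratios above $18/17$, and some constant ratio may be achievable in near-linear time without overspending. Second, our dependence on $1/\epsilon$ is quadratic, so Phillips's scheme remains faster for extremely small $\epsilon$. Third, our directed bound matches the undirected one only when $l=O(\sqrt n)$, and we would like to remove the term $l^\mu$.
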